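\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\RDF}{\mathbb{R}_{\mathbf{x}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Price of Successive Refinement for a Vector Gaussian Source under Individual Distortion Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless vector Gaussian source is described by one embedded bit stream in $T$ stages, with a mean-square constraint on every component at every stage. The constraints tighten from stage to stage and are known in advance. If the semidefinite condition (SDC) holds at the first stage, every stage can operate on the rate-distortion function (RDF). We determine the asymptotic worst-case loss when it does not. Let $\Gamma$ be the least factor by which the distortions must be enlarged when every stage is held to its RDF. Let $\kappa$ be the number of negative eigenvalues of the covariance minus the diagonal matrix of first-stage constraints. We prove that the supremum of $\Gamma$ over all source lengths, covariances and constraints is $(1/\eu+o(1))\ln\min\{\kappa,T\}$ as $\min\{\kappa,T\}\to\infty$. Thus no fixed number of decibels suffices for all Gaussian sources, while for a source of length $N$ the factor $(1/\eu+o(1))\ln N$ suffices for any number of stages. We also show that $\Gamma$ grows at most linearly with the dimension of the optimal last-stage reconstruction, which is tight up to a logarithmic factor. The main tool is a sharp Carleman-type determinant inequality for noncommuting matrices.
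\end{abstract}

\section{Introduction}

Sensor readings and learned features are often compressed once and then served to users with different bandwidths, each of whom needs some components more accurately than others. An embedded code serves them all with prefixes of one bit stream. A source is successively refinable if every prefix can attain the rate-distortion function (RDF) \cite{equitz,rimoldi}. For a vector Gaussian source with covariance $\m K$, this property depends on the distortion criterion.

\begin{itemize}
\item \textbf{Sum distortion criterion:} Lowering the level in reverse water-filling decreases the optimal distortion matrix. The source is therefore successively refinable.
\item \textbf{Individual distortion criteria:} Component $i\in[N]$ has its own constraint $e_i$. The optimal distortion matrices of different stages need not commute or be ordered. Nayak, Tuncel, G\"und\"uz and Erkip \cite{nayak} showed that refinability can fail.
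\end{itemize}

Put $\m E=\operatorname{diag}(e_1,\dots,e_N)$. Under the semidefinite condition (SDC)
\begin{equation}
\m K\succeq\m E,
\end{equation}
the optimal distortion matrix is $\m E$ itself \cite{xiao}, and further refinement is free. Chen \emph{et al.} \cite{chen,chen2} showed that, in their two-type correlation model with random constraints, the SDC is exponentially unlikely. They also proved that the optimal reconstruction has dimension at most $n_+(\m K-\m E)$. Outside the SDC, an optimal code therefore describes only a subspace, and that subspace moves with the constraints. This raises the question of how much of the gain from correlation one embedded code can retain.

The closest result we know is that of \cite{nayak}, which characterizes the two-stage region and shows that, for $N=2$, the second-stage rate loss can reach half a bit. Lastras and Berger \cite{lastras} bounded the rate loss of scalar sources by half a bit per sample. A guarantee of that kind allows a loss proportional to $N$, which may far exceed the entire RDF when the reconstruction has low dimension. We therefore keep every stage at its RDF and measure the loss by the factor $\Gamma$ by which the distortions must grow.

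In this paper, we determine the worst case of $\Gamma$ asymptotically, for constraints known when the code is designed. Let $T$ be the number of stages, and let $\kappa$ be the number of negative eigenvalues of $\m K-\m E$ at the first stage. Theorem~\ref{thm:upper} bounds $\Gamma$ for arbitrary covariance, with no dependence on $N$, the rates or the condition number. Theorem~\ref{thm:lower} gives a converse for a family of sources with multiscale covariance. Theorem~\ref{thm:main} combines them into
\begin{equation}
\sup\Gamma=\Big(\frac1\eu+o(1)\Big)\log\min\{\kappa,T\},\qquad \min\{\kappa,T\}\to\infty .
\end{equation}
It also shows that, when the last-stage reconstruction has dimension at most $r$, the worst case is of order between $r/\log r$ and $r$.

\subsubsection*{Notation}
Logarithms are natural and $\eu$ is Euler's number. Sans-serif letters denote deterministic vectors and matrices, and boldface letters denote random vectors. We write $[k]=\{1,\dots,k\}$ and $[x]^+=\max\{x,0\}$. The numbers of positive and negative eigenvalues are $n_+$ and $n_-$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. The compression of a symmetric matrix $\m A$ to a subspace $\mathcal U$ is $\m A[\mathcal U]$. Standard matrix inequalities are taken from \cite{horn}.

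\section{System Model}

\subsection{Setup}
The source consists of independent copies of $\mathbf x\sim\mathcal N(\m 0,\m K)$, where $\m K\succ\m 0$ is $N\times N$. The stages have positive constraint vectors $\ev(1)\ge\dots\ge\ev(T)$, ordered componentwise, and $\m E(t)=\operatorname{diag}(\ev(t))$. Rescaling a component together with its constraints changes nothing below, so we do not normalize the variances.

Fix a factorization $\m K=\m V^\top\m V$, where $\m V$ has columns $\m v_1,\dots,\m v_N$. We say that a matrix $\m D\succeq\m 0$ \emph{meets} $\ev$ if $\m v_i^\top\m D\m v_i\le e_i$ for all $i$.

\subsection{Definition of the Refinement Loss}
An embedded code of blocklength $\ell$ maps $\ell$ source vectors to $T$ messages, and decoder $t$ sees the first $t$ of them. The tuple $(R_t,\ev(t))_{t\in[T]}$ is \emph{achievable} if, for every $\delta>0$ and all large $\ell$, some code has the following two properties for each $t$. The first $t$ messages jointly take at most $\exp(\ell(R_t+\delta))$ values, and decoder $t$ has blockwise mean-square error at most $e_i(t)+\delta$ on each component $i$. For $T=1$, the least achievable rate is the RDF $\RDF(\ev)$.

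\begin{definition}
The refinement loss $\Gamma$ is the infimum of all $g\ge1$ for which $\big(\RDF(\ev(t)),\,g\,\ev(t)\big)_{t\in[T]}$ is achievable.
\end{definition}

The next lemma is the $T$-stage form of the characterizations in \cite{xiao,nayak}.

\begin{lemma}\label{lem:region}
The tuple $(R_t,\ev(t))_{t\in[T]}$ is achievable if and only if there is a chain $\m I\succeq\m D_1\succeq\dots\succeq\m D_T\succ\m 0$ such that $\m D_t$ meets $\ev(t)$ and $-\frac12\log\det\m D_t\le R_t$ for every $t$.
\end{lemma}
\begin{IEEEproof}
First let $\m V=\m K^{1/2}$ and $\mathbf g=\m K^{-1/2}\mathbf x$. Given a code, let $\m D_t$ be the error covariance of the conditional mean of $\mathbf g$ given the first $t$ messages, averaged over the block. These matrices form a chain and meet the constraints up to $\delta$. The Gaussian entropy bound and concavity of $\log\det$ give $R_t+\delta\ge-\frac12\log\det\m D_t$. Let $\delta\to0$ along a convergent subsequence.

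Conversely, write $\mathbf g=\mathbf y_1+\dots+\mathbf y_T+\mathbf z$ with independent Gaussian terms of covariances $\m D_{t-1}-\m D_t$ and $\m D_T$, where $\m D_0=\m I$. The multistage coding theorem \cite{rimoldi,effros,nayak} achieves the cumulative rates $I(\mathbf g;\mathbf y_1,\dots,\mathbf y_t)=-\frac12\log\det\m D_t$ with the distortions of the reconstructions $\mathbf y_1+\dots+\mathbf y_t$.

A general factor is $\m V=\m O\m K^{1/2}$ with $\m O^\top\m O=\m I$. The maps $\m D\mapsto\m O^\top\m D\m O$ and $\m D\mapsto\m O\m D\m O^\top+\m I-\m O\m O^\top$ carry chains between the two settings. They preserve the distortions and do not decrease the determinants.
\end{IEEEproof}

Let $\m D^\star(\ev)$ be the optimizer for $T=1$. Then $r(\ev)=\rank(\m I-\m D^\star(\ev))$ is the dimension of the optimal reconstruction, and $r(\ev)\le n_+(\m K-\m E)$ by \cite[Theorem 2]{chen2}. Throughout,
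\begin{equation}
\kappa=n_-(\m K-\m E(1)),\qquad r=r(\ev(T)).
\end{equation}

\section{Successive Refinement with Arbitrary Covariance}

We take $\m V=\m K^{1/2}$ in this section. We first prove a determinant inequality, then use it to build chains without the requirement $\m D_1\preceq\m I$, and finally restore that requirement.

\subsection{A Matrix Inequality of Carleman Type}
In the following lemma, one may think of $\m Q_s$ as a supply that arrives at time $\tau_s$ and of $\m A(x)$ as a rate of consumption.

\begin{lemma}\label{lem:carleman}
Let $\m Q_0,\dots,\m Q_T\succeq\m 0$ be $d\times d$ matrices and let $\tau_0,\dots,\tau_T\in[0,1]$. Let $\m A(x)\succ\m 0$ be piecewise constant, with
\begin{equation}\label{eq:causal}
\int_0^x\m A(y)\dd y\preceq\sum_{\tau_s<x}\m Q_s\qquad(0<x\le1).
\end{equation}
(a) With $\m S(x)=\sum_{\tau_s<x}\m Q_s/(x-\tau_s)$,
\begin{equation}\label{eq:carleman}
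\int_0^1\log\det\m A(x)\dd x\le\int_0^1\log\det\m S(x)\dd x-d .
\end{equation}
(b) Let $\m G(x)\succ\m 0$ be piecewise constant, and let $\beta_1,\dots,\beta_T\ge0$ have sum at most $1$. Suppose that $\tr(\m G(x)\m Q_0)\le d/4$ for all $x$, and that $\tr(\m G(x)\m Q_s)\le\beta_s/64$ for $s\ge1$ and $x>\tau_s$. Then $\int_0^1\log\det(\m G\m A)\dd x\le0$.
\end{lemma}
\begin{IEEEproof}
Replacing $\m A$ by $(1-\delta)\m A$ and letting $\delta\to0$ at the end, we may assume that
\[
\m P(x)=\sum_{\tau_s\le x}\m Q_s-\int_0^x\m A(y)\dd y
\]
is uniformly positive definite. Put $\m B=\m P^{-1}\m A$. Define $\Phi(y,x)$ for $y\le x$ by $\partial_x\Phi=-\Phi\m B(x)$ and $\Phi(y,y)=\m I$, so that $\Phi(y,x)=\Phi(y,y')\Phi(y',x)$ for $y\le y'\le x$. Write $\Phi_s=\Phi(\tau_s,x)$. Then
\begin{equation}\label{eq:repr}
\m P(x)=\sum_{\tau_s\le x}\m Q_s\Phi_s ,
\end{equation}
because both sides solve $\m X'=-\m X\m B$ with the same initial value and the same jumps. Define
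\[
\m Y=\sum_{\tau_s\le x}\Phi_s^\top\m Q_s\Phi_s,\qquad
\m Z=\sum_{\tau_s\le x}(x-\tau_s)\Phi_s^\top\m Q_s\Phi_s,\qquad
\m W_\lambda=\m P-\lambda\m Y .
\]
Since $\m P\m B=\m B^\top\m P=\m A$, between jumps we have
\begin{equation}\label{eq:ode}
\m Z'=\m Y-\m B^\top\m Z-\m Z\m B,\qquad
\m W_\lambda'=\m A-\m B^\top\m W_\lambda-\m W_\lambda\m B .
\end{equation}
The matrix $\m Z$ is continuous, and each $\m Q_s$ makes $\m W_\lambda$ jump by $(1-\lambda)\m Q_s$. In particular, $\m W_1(x)=\int_0^x\Phi(y,x)^\top\m A(y)\Phi(y,x)\dd y\succeq\m 0$. Hence $\m Y\preceq\m P$, and $\m W_\lambda\succ\m 0$ for $\lambda<1$.

\textbf{Part (a):} Fix $\theta\in(0,1)$ and consider the potential
\[
\Psi(x)=\int_0^\theta\tr(\m Z\m W_\lambda^{-1})\dd\lambda .
\]
It is nonnegative, vanishes at $x=0$, and has no upward jumps. When we differentiate using Eq.~\eqref{eq:ode}, the terms containing $\m B$ cancel, leaving
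\[
\Psi'=\int_0^\theta\Big[\tr(\m Y\m W_\lambda^{-1})-\tr(\m Z\m W_\lambda^{-1}\m A\m W_\lambda^{-1})\Big]\dd\lambda .
\]
This expression is invariant under a common congruence of $\m P,\m Y,\m Z,\m A$. At a fixed $x$, choose one that turns $\m P$ into $\m I$ and $\m Y$ into $\operatorname{diag}(y_1,\dots,y_d)$, and let $\widetilde{\m Z},\widetilde{\m A}$ be the images of $\m Z,\m A$. Then
\begin{equation}\label{eq:psi}
\Psi'=-\sum_j\log(1-\theta y_j)-\tr\big(\widetilde{\m Z}(\widetilde{\m A}\circ\m L)\big),\qquad
L_{jk}=\int_0^\theta\frac{\mathrm d\lambda}{(1-\lambda y_j)(1-\lambda y_k)} .
\end{equation}
The matrix $\m L$ is a Gram matrix with $L_{jj}=\theta/(1-\theta y_j)$. Oppenheim's inequality gives $\det(\widetilde{\m A}\circ\m L)\ge\det\widetilde{\m A}\prod_jL_{jj}$.

Next, write each term of Eq.~\eqref{eq:repr} as the product of $(x-\tau_s)^{-1/2}\m Q_s^{1/2}$ and $(x-\tau_s)^{1/2}\m Q_s^{1/2}\Phi_s$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $(\det\m P)^2\le\det\m S\det\m Z$. Equivalently, $\det\widetilde{\m Z}\det\widetilde{\m A}\ge\det\m A/\det\m S$.

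A matrix with positive eigenvalues satisfies $\tr\ge d+\log\det$. Applying this to the trace in Eq.~\eqref{eq:psi}, the terms $\log(1-\theta y_j)$ cancel and we obtain
\[
\Psi'\le\log\det\m S-\log\det\m A-d-d\log\theta .
\]
Integrating, using $\int_0^1\Psi'\dd x\ge0$, and letting $\theta\to1$ proves Eq.~\eqref{eq:carleman}.

\textbf{Part (b):} By Eq.~\eqref{eq:repr}, $\m A^{1/2}=\sum_s\m Q_s^{1/2}\m U_s$, where $\m U_s(x)=\m Q_s^{1/2}\Phi_s\m P^{-1}\m A^{1/2}$ for $x\ge\tau_s$ and $\m U_s(x)=\m 0$ otherwise. For fixed $y$, the matrix $\Phi(y,x)\m P(x)^{-1}\Phi(y,x)^\top$ has $x$-derivative $-\Phi\m P^{-1}\m A\m P^{-1}\Phi^\top$ and only downward jumps. Therefore
\begin{equation}\label{eq:obs}
\int_y^1\Phi(y,x)\,\m P^{-1}\m A\m P^{-1}\,\Phi(y,x)^\top\dd x\preceq\m P(y)^{-1}.
\end{equation}
Since $\m Q_0\preceq\m Y(\tau_0)\preceq\m P(\tau_0)$, it follows that $\int\|\m U_0\|_F^2\dd x\le d$.

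For each $s\ge1$, insert an interval $I_s$ of length $\beta_s$ into $[0,1]$ at $\tau_s$. The resulting segment has length at most $2$. Let $\pi$ map it back to $[0,1]$ by collapsing the inserted intervals. For points $\xi\le\omega\le\xi'$ of the segment, put $y=\pi(\omega)$ and $x=\pi(\xi')$, and define
\begin{align*}
f_1(\xi,\omega)&=\beta_s^{-1/2}\|\m Q_s^{1/2}\Phi(\tau_s,y)\m P(y)^{-1/2}\|_F&&\text{if }\xi\in I_s,\\
f_2(\omega,\xi')&=\|\m P(y)^{1/2}\Phi(y,x)\m P(x)^{-1}\m A(x)^{1/2}\|_F&&\text{if }\xi'\notin\textstyle\bigcup_sI_s .
\end{align*}
Both functions are zero elsewhere. For each $\omega$, the relation $\m Y\preceq\m P$ gives $\int f_1^2\dd\xi\le d$, and Eq.~\eqref{eq:obs} gives $\int f_2^2\dd\xi'\le d$. Factoring $\m U_s$ at the midpoint $\omega$ of $\xi$ and $\xi'$ yields
\[
\sum_{s\ge1}\sqrt{\beta_s}\int\|\m U_s\|_F\dd x\le2\iint f_1(\omega-h,\omega)f_2(\omega,\omega+h)\dd h\dd\omega\le4d .
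\]
Consequently,
\[
\int\|\m G^{1/2}\m A^{1/2}\|_*\dd x\le\sum_{s\ge0}\int\|\m G^{1/2}\m Q_s^{1/2}\|_F\|\m U_s\|_F\dd x\le\frac d2+\frac{4d}8=d .
\]
The claim follows from $\frac12\log\det(\m G\m A)\le\|\m G^{1/2}\m A^{1/2}\|_*-d$.
\end{IEEEproof}

Equality holds in Eq.~\eqref{eq:carleman} when a single supply at time $0$ is consumed at a constant rate. As in Carleman's inequality \cite{hardy}, the constant $\eu$ arises from $\int_0^1\log x\dd x=-1$. The midpoint factorization in part (b) adapts the classical bound on an impulse response by the nuclear norm of its Hankel operator \cite{glover}.

\subsection{Construction of Nested Distortion Matrices}

\begin{lemma}\label{lem:chain}
Let $M\ge4$ and $\nu\ge1$. Consider vectors $\m v_i$, $i\in\mathcal S$, in a space of dimension $d\le n$, and matrices $\m G_t\succ\m 0$ that meet positive constraints $\ev(1)\ge\dots\ge\ev(T)$ for these vectors. Suppose that $T\le\nu$ or $|\mathcal S|\le\nu n$, and put
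\begin{equation}\label{eq:gamma}
\gamma=\min\big\{M+\eu^{-1}\log(M(M+1)\nu),\ 64n\big\}.
\end{equation}
Then there are a convex combination $\bar{\m G}$ of the $\m G_t$ and a chain $M\bar{\m G}\succeq\m X_1\succeq\dots\succeq\m X_T\succ\m 0$ such that each $\m X_t$ meets $\gamma\ev(t)$ and
\[
\log\det\m X_t\ge\log\det\m G_t-4n/M .
\]
\end{lemma}
\begin{IEEEproof}
Round each $e_i(t)$ up to an integer power of $1+1/M$. Dividing a chain by $1+1/M$ undoes the rounding and lowers each log-determinant by at most $n/M$. It thus suffices to treat rounded constraints and to prove the bound with $3n/M$.

Call $(s,i)$ an \emph{update} if $s=1$ or $e_i(s)<e_i(s-1)$. Maximize $z$ over convex combinations $\bar{\m G}$ and chains $\m X_0=M\bar{\m G}\succeq\m X_1\succeq\dots\succeq\m X_T\succ\m 0$, subject to
\[
\log\det\m X_t-\log\det\m G_t\ge z\quad(t\in[T]),\qquad
\m v_i^\top\m X_s\m v_i\le\gamma e_i(s)\quad\text{for all updates }(s,i).
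\]
The remaining distortion constraints follow from monotonicity. The program is convex and strictly feasible, and its optimum is attained by compactness.

The Karush--Kuhn--Tucker (KKT) conditions \cite{boyd} provide multipliers $\alpha_t\ge0$ with $\sum_t\alpha_t=1$, multipliers $q_{s,i}\ge0$ for the updates, and multipliers $\Omega_t\succeq\m 0$ for $\m X_t\preceq\m X_{t-1}$. Put $\m Q_s=\sum_iq_{s,i}\m v_i\m v_i^\top$ for $s\ge1$, $\m Q_0=\Omega_1$ and $\Omega_{T+1}=\m 0$. Stationarity gives
\begin{equation}\label{eq:kkt}
\alpha_t\m X_t^{-1}=\m Q_t+\Omega_t-\Omega_{t+1},
\end{equation}
and $\bar{\m G}$ maximizes $\tr(\m Q_0\bar{\m G})$ among convex combinations.

Define the masses $\mu_0=\tr(\m Q_0\m X_0)$, $\mu_{s,i}=\gamma q_{s,i}e_i(s)$ and $\mu_s=\sum_i\mu_{s,i}$. Multiply Eq.~\eqref{eq:kkt} by $\m X_t$, take traces and sum over $t$. Complementary slackness, including $\tr(\Omega_t\m X_t)=\tr(\Omega_t\m X_{t-1})$, gives the first of the relations
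\begin{equation}\label{eq:mass}
\sum_{s\ge0}\mu_s=d,\qquad
\tr(\m Q_0\m G_t)\le\frac{\mu_0}M,\qquad
q_{s,i}\m v_i^\top\m G_t\m v_i\le\frac{\mu_{s,i}}\gamma\,\frac{e_i(t)}{e_i(s)} .
\end{equation}
The second follows from the maximality of $\bar{\m G}$, and the third holds because $\m G_t$ meets $\ev(t)$.

Set $\tau_0=0$ and $\tau_s=\alpha_1+\dots+\alpha_{s-1}$. For $x\in(\tau_t,\tau_t+\alpha_t]$, put $\m A(x)=\m X_t^{-1}$ and $\m G(x)=\m G_t$. For such $x$, we have $\tau_s<x$ exactly when $s\le t$. Summing Eq.~\eqref{eq:kkt} therefore verifies Eq.~\eqref{eq:causal}. By complementary slackness,
\[
-z=\int_0^1\log\det(\m G\m A)\dd x .
\]

\textbf{Case I:} $\gamma=64n$. By Eq.~\eqref{eq:mass}, Lemma~\ref{lem:carleman}(b) applies with $\beta_s=\mu_s/d$. Hence $z\ge0$.

\textbf{Case II:} $\gamma$ is the first term in Eq.~\eqref{eq:gamma}. We split $\m Q_1,\dots,\m Q_T$ into pieces of rank at most $\varrho$, each with a weight $\phi_j(x)\in[0,1]$.
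\begin{itemize}
\item If $T\le\nu$, the pieces are the $\m Q_s$, with $\varrho=n$ and weight $1$.
\item Otherwise the pieces are the $q_{s,i}\m v_i\m v_i^\top$, with $\varrho=1$ and weight $e_i(t)/e_i(s)$ on the interval of stage $t\ge s$. For fixed $i$, these weights are distinct powers of $M/(M+1)$, so their sum is at most $M+1$.
\end{itemize}
Discard pieces of zero mass. Let piece $j$ have mass $\hat\mu_j$ and arrival time $\hat\tau_j$. In both cases its trace against $\m G(x)$ is at most $\hat\mu_j\phi_j(x)/\gamma$ for $x>\hat\tau_j$, and
\[
\sum_{\hat\tau_j<x}\phi_j(x)\le\frac n\delta,\qquad\text{where }\delta=\frac{\varrho}{(M+1)\nu}.
\]

Form $\widetilde{\m S}$ from $\m S$ by capping the coefficient $1/(x-\hat\tau_j)$ of piece $j$ at $M\varrho/\hat\mu_j$, and the coefficient $1/x$ of $\m Q_0$ at $M$. In a sum of positive semidefinite matrices, multiplying a term of rank at most $\varrho$ by $\lambda\ge1$ multiplies the determinant by at most $\lambda^\varrho$. Since $\int_0^\infty[\log(a/u)]^+\dd u=a$, we obtain
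\[
\int_0^1\log\frac{\det\m S}{\det\widetilde{\m S}}\dd x\le\sum_j\frac{\hat\mu_j}M+\frac dM\le\frac{2n}M .
\]
Moreover,
\[
\tr(\m G\widetilde{\m S})\le\mu_0+\frac n\gamma+\frac1\gamma\sum_{\hat\tau_j<x}\Big[\min\Big\{\frac{\hat\mu_j}{x-\hat\tau_j},M\varrho\Big\}-\delta\Big]^+ .
\]
The integral of the $j$th bracket is at most $\int_\delta^{M\varrho}(\hat\mu_j/u)\dd u=\hat\mu_j\log(M(M+1)\nu)\le\eu\gamma\hat\mu_j$. Thus $\int\tr(\m G\widetilde{\m S})\dd x\le\eu d+n/M$. Finally, Lemma~\ref{lem:carleman}(a) and $\log u\le u/\eu$ give
\[
-z\le\frac1\eu\int_0^1\tr(\m G\widetilde{\m S})\dd x+\frac{2n}M-d\le\frac{3n}M ,
\]
as required.
\end{IEEEproof}

\subsection{Upper Bounds on the Refinement Loss}
The chain in Lemma~\ref{lem:chain} may violate $\m X_1\preceq\m I$, and its error term scales with the dimension of the space. We will apply it only on subspaces whose dimension is controlled by that of the reconstruction. Define the \emph{width} $w(\ev)$ as the least corank of an orthogonal projection that meets $\ev$. The width cannot decrease when the constraints tighten. Also $w(\ev)\le r(\ev)$, since the projection onto $\ker(\m I-\m D^\star(\ev))$ lies below $\m D^\star(\ev)$.

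The next lemma uses the usual duality for extremal ellipsoids; see, e.g., \cite{boyd,nikolov}.

\begin{lemma}\label{lem:single}
(a) For $\lambda\ge1$, $\RDF(\ev/\lambda)\ge\RDF(\ev)+\frac12r(\ev)\log\lambda$.

(b) For $c\ge2$, there is $\m J\succeq\m 0$ of rank at most $2w(\ev)$ such that $(\m I+\m J)^{-1}$ meets $c\,\ev$, and $\tr(\m J\m D)\le2w(\ev)/c$ for every $\m D$ that meets $\ev$.
\end{lemma}
\begin{IEEEproof}
The KKT conditions for $\m D^\star=\m D^\star(\ev)$ give $\m Q=\sum_iq_i\m v_i\m v_i^\top$ with $q_i\ge0$, and $\m P\succeq\m 0$, such that
\[
(\m D^\star)^{-1}=\m Q+\m P,\qquad\m P\m D^\star=\m P,\qquad\tr(\m Q\m D^\star)=\textstyle\sum_iq_ie_i .
\]
Thus $\m P$ is supported on $\mathcal F=\ker(\m I-\m D^\star)$. The matrix $\m Q$ equals $\m I-\m P$ on $\mathcal F$, and equals $(\m D^\star)^{-1}\succ\m I$ on $\mathcal F^\perp$.

(a) If $\m 0\prec\m D\preceq\m I$ meets $\ev/\lambda$, then $\tr((\lambda\m Q+\m P)\m D)\le\sum_iq_ie_i+\tr\m P=N$. The arithmetic-geometric mean inequality gives
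\[
-\log\det\m D\ge\log\det(\lambda\m Q+\m P)\ge-\log\det\m D^\star+r(\ev)\log\lambda .
\]

(b) Take $\m D^\star$ and $\m Q$ for the constraint $c\,\ev$, and put $\m J=(\m D^\star)^{-1}-\m I\preceq\m Q$. Let
\[
\mu=c\sum_iq_ie_i=\tr(\m Q\m D^\star)=\sum_j\min\{\lambda_j(\m Q),1\},
\]
where $\lambda_j(\m Q)$ are the eigenvalues of $\m Q$. Then $\rank\m J\le\mu$, and $\tr(\m Q\m D)\le\mu/c$ whenever $\m D$ meets $\ev$. Let $\Pi$ be a projection of corank $w(\ev)$ that meets $\ev$. The $N-w(\ev)$ smallest eigenvalues of $\m Q$ sum to at most $\tr(\m Q\Pi)$. Hence $\mu\le w(\ev)+\mu/c$, so $\mu\le2w(\ev)$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $N$, $T$, $\m K\succ\m 0$ and positive $\ev(1)\ge\dots\ge\ev(T)$,
\begin{equation}\label{eq:upper}
\Gamma\le1+\frac{\log\nu}{\eu}+C(\log\nu)^{8/9},\qquad\nu=\min\{T,\kappa+1\},
\end{equation}
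and $\Gamma\le1+Cr$.
\end{theorem}
\begin{IEEEproof}
If $T=1$ or $r=0$, then $\Gamma=1$ trivially. If $\kappa=0$, the optimal distortion matrices $\m E(t)$ are nested, and again $\Gamma=1$. Assume that $\nu\ge2$ and $r\ge1$.

Fix $M\ge4$ and put
\[
\varepsilon=M^{-4},\qquad\lambda=\eu^{54/M},\qquad\ev'(t)=\lambda\ev(t),\qquad w_t=w(\ev'(t)),\qquad\m D_t^\star=\m D^\star(\ev'(t)).
\]
We will construct a chain below $\m I$ with
\begin{equation}\label{eq:goal}
\log\det\m D_t\ge\log\det\m D_t^\star-54w_t/M .
\end{equation}
Since $w_t\le r(\ev'(t))$, Lemma~\ref{lem:single}(a) then gives $-\frac12\log\det\m D_t\le\RDF(\ev(t))$.

\textbf{Step 1: Checkpoints.} Let $\m J_t$ be given by Lemma~\ref{lem:single}(b) for $\ev'(t)$ and $c=\varepsilon^{-2}=M^8$. We select some stages as checkpoints. For a checkpoint $a$, let $\Sigma_a$ be the sum of $\m J_s$ over checkpoints $s\le a$, and put $\m C_a=(\m I+\Sigma_a)^{-1}$. Accumulating precision in this way is familiar from streaming ellipsoid algorithms \cite{makarychev}.

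Start from the checkpoint $0$, with $w_0=0$ and $\m J_0=\m 0$. Given the latest checkpoint $a<T$, call a stage $b>a$ \emph{near} if
\begin{equation}\label{eq:near}
w_b\le2w_a\qquad\text{and}\qquad\tr\big(\m C_a-(\m C_a^{-1}+\m J_b)^{-1}\big)\le\varepsilon w_b .
\end{equation}
If all later stages are near, select $T$ and stop. Otherwise let $b$ be the first stage that is not near. Select $b-1$ if $b-1>a$, and then select $b$. We call this a \emph{round} ending at $b$. In a round, either $w_b>2w_a$ or $\tr(\m C_a-\m C_b)>\varepsilon w_b$.

Fix a checkpoint $a\ge1$, and let $\sigma$ be the sum of $w_s$ over checkpoints $s\le a$. Every $\m D$ that meets $\ev'(a)$ satisfies $\tr(\Sigma_a\m D)\le2\varepsilon^2\sigma$. Apply this to a projection $\Pi$ of corank $w_a$ that meets $\ev'(a)$. Since $\m I-\m C_a$ lies below both $\m I$ and $\Sigma_a$,
\[
\tr(\m I-\m C_a)\le w_a+\tr(\Sigma_a\Pi)\le w_a+2\varepsilon^2\sigma .
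\]
A round ending at $b\le a$ contributes at most $2w_b$ to $\sigma$, and at most one further checkpoint contributes. The values $w_b$ sum to at most $2w_a$ over rounds of the first kind, and to at most $\tr(\m I-\m C_a)/\varepsilon$ over rounds of the second kind. Hence $\sigma\le5w_a+2w_a/\varepsilon+4\varepsilon\sigma$, which gives $\sigma\le3w_a/\varepsilon$. Therefore
\begin{equation}\label{eq:small}
\tr(\Sigma_a\m D_t^\star)\le6\varepsilon w_a\qquad(t\ge a).
\end{equation}
This also holds for $a=0$.

The matrix $\widetilde{\m D}_t^\star=\m C_a^{-1/2}\m D_t^\star\m C_a^{-1/2}$ has the same eigenvalues as $(\m D_t^\star)^{1/2}(\m I+\Sigma_a)(\m D_t^\star)^{1/2}$, which lies below $\m I+(\m D_t^\star)^{1/2}\Sigma_a(\m D_t^\star)^{1/2}$. By interlacing and Eq.~\eqref{eq:small},
\begin{equation}\label{eq:compress}
\log\det\widetilde{\m D}_t^\star[\mathcal V]\le6\varepsilon w_a\qquad\text{for every subspace }\mathcal V .
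\end{equation}
At each checkpoint set $\m D_a=\m C_a$. This matrix meets $M^8\ev'(a)$. Taking $t=a$ and the whole space in Eq.~\eqref{eq:compress} verifies Eq.~\eqref{eq:goal}.

\textbf{Step 2: The subspace between two checkpoints.} Let $a<b$ be consecutive checkpoints with stages $t$ strictly between them. Then Eq.~\eqref{eq:near} holds and $\m C_b=(\m C_a^{-1}+\m J_b)^{-1}$. Put
\[
\m H=\m C_a^{-1/2}(\m C_a-\m C_b)\m C_a^{-1/2}.
\]
We have $\m 0\preceq\m H\prec\m I$ and $\rank\m H\le2w_b$. Let $\mathcal U$ be spanned by the eigenvectors of $\m H$ with eigenvalue at least $1/M$. If $\mathcal U=\{0\}$, all terms below that involve $\mathcal U$ are omitted. Matrices on $\mathcal U$ are extended by zero.

Let $\m G_t$ be the Schur complement of $\widetilde{\m D}_t^\star[\mathcal U^\perp]$ in $\widetilde{\m D}_t^\star$. It is positive definite on $\mathcal U$ and lies below $\widetilde{\m D}_t^\star$. Hence it meets $\ev'(t)$ for the vectors $\widetilde{\m v}_i$ obtained by projecting $\m C_a^{1/2}\m v_i$ onto $\mathcal U$. By Eq.~\eqref{eq:compress},
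\begin{equation}\label{eq:schur}
\log\det\m G_t[\mathcal U]\ge\log\det\widetilde{\m D}_t^\star-6\varepsilon w_b .
\end{equation}
Using $\m D_t^\star\preceq\m I$, the bound $\Sigma_a(\m C_a-\m C_b)\Sigma_a\preceq\Sigma_a\m C_a\Sigma_a\preceq\Sigma_a$, and Eqs.~\eqref{eq:near} and \eqref{eq:small}, we also get
\begin{align}
\tr\m G_t\le M\tr(\m H\widetilde{\m D}_t^\star)&=M\big\|(\m C_a-\m C_b)^{1/2}(\m I+\Sigma_a)(\m D_t^\star)^{1/2}\big\|_F^2\notag\\
&\le2M\big(\tr(\m C_a-\m C_b)+\tr(\Sigma_a\m D_t^\star)\big)\le14M\varepsilon w_b .\label{eq:trace}
\end{align}

\textbf{Step 3: Few constraints have tightened substantially.} Let $\mathcal S=\{i:e_i'(b)\le e_i(1)/2\}$, and let $\Pi$ be a projection of corank $w_b$ that meets $\ev'(b)$. The matrix
\[
\m V^\top\Pi\m V-\m E(1)=\m K-\m E(1)-\m V^\top(\m I-\Pi)\m V
\]
has at most $\kappa+w_b$ negative eigenvalues. So the principal submatrix of $\m E(1)^{-1/2}\m V^\top\Pi\m V\m E(1)^{-1/2}$ indexed by $\mathcal S$ has at least $|\mathcal S|-\kappa-w_b$ eigenvalues that are at least $1$. It is positive semidefinite with trace at most $|\mathcal S|/2$. If $\mathcal U\neq\{0\}$, then $w_b\ge1$, and we conclude that
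\[
|\mathcal S|\le2(\kappa+w_b)\le(\kappa+1)\,2w_b .
\]

We may therefore apply Lemma~\ref{lem:chain} on $\mathcal U$, with $n=2w_b$, to the matrices $\m G_t$, $a<t<b$, and the vectors $\widetilde{\m v}_i$, $i\in\mathcal S$. Let $\m X_t\preceq M\bar{\m G}$ be the resulting chain. For $i\notin\mathcal S$,
\[
\widetilde{\m v}_i^\top\m X_t\widetilde{\m v}_i\le M\lambda e_i(1)\le2M\lambda e_i'(t).
\]
Thus $\m X_t$ meets $(\gamma+2M\lambda)\ev'(t)$ for all the vectors $\widetilde{\m v}_i$. By Eq.~\eqref{eq:trace}, $\tr\m X_t\le14M^2\varepsilon w_b$.

\textbf{Step 4: Interpolation.} With the inverses taken on $\mathcal U$, define
\[
\widetilde{\m D}_t=\m I-\m H+\big(\m X_t^{-1}+\m H[\mathcal U]^{-1}\big)^{-1},\qquad\m D_t=\m C_a^{1/2}\widetilde{\m D}_t\m C_a^{1/2}.
\]
The last summand of $\widetilde{\m D}_t$ is nonincreasing in $t$ and lies below both $\m H$ and $\m X_t$. Hence the $\m D_t$ form a chain between $\m C_a$ and $\m C_b$. Moreover, $\m D_t\preceq\m C_b+\m C_a^{1/2}\m X_t\m C_a^{1/2}$, so $\m D_t$ meets $(M^8+\gamma+2M\lambda)\ev'(t)$.

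The matrix $\widetilde{\m D}_t$ is block diagonal. Its block on $\mathcal U^\perp$ has log-determinant at least $2w_b\log(1-1/M)\ge-4w_b/M$. Its block on $\mathcal U$ has log-determinant at least
\[
\log\det\m X_t[\mathcal U]-M\tr\m X_t\ge\log\det\m G_t[\mathcal U]-\frac{8w_b}M-\frac{14w_b}M .
\]
With Eq.~\eqref{eq:schur}, this gives $\log\det\widetilde{\m D}_t\ge\log\det\widetilde{\m D}_t^\star-27w_b/M$. Since $w_b\le2w_a\le2w_t$, Eq.~\eqref{eq:goal} follows.

\textbf{Step 5: Choice of $M$.} All widths are at most $w(\ev(T))\le r$. By Lemma~\ref{lem:region},
\[
\Gamma\le\lambda\Big(M^8+2M\lambda+\min\big\{M+\eu^{-1}\log(M(M+1)\nu),\ 128r\big\}\Big).
\]
Here $\lambda=1+O(1/M)$. Taking $M=\max\{4,(\log\nu)^{1/9}\}$ proves Eq.~\eqref{eq:upper}, and taking $M=4$ proves the second bound.
\end{IEEEproof}

Theorem~\ref{thm:upper} shows that a large loss requires many eigenvalues of both signs. The matrix $\m K-\m E(1)$ must have exponentially many negative eigenvalues in terms of $\Gamma$, and $\m K-\m E(T)$ must have at least linearly many positive ones. The magnitudes of these eigenvalues do not enter the bounds. The constant $C$ produced by the proof is large, and we have not tried to optimize it.

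\section{Successive Refinement with Multiscale Covariance}

\subsection{Multiscale Framework for Covariance Modeling}
We now construct sources in which each component mixes latent variables that are refined on different time scales. Let $m$ be a power of two, let $q\ge3$ be an integer, and let $\rho>1$. Put
\[
B=m(1-1/\rho),\qquad\Lambda=mq,\qquad H_0=q\rho^m,\qquad H=(q+1)H_0 .
\]
The latent space has an orthonormal basis $\m f_{k,j}$, where $0\le k<m$ and $j$ is read modulo $q$. For a real time $s\in[0,H)$, let $u_k(s)=\lfloor s/\rho^k\rfloor$. The stages are the maximal intervals on which all the $u_k$ are constant. Hence $T\le1+mH$. We refer to a stage by any time in it.

For each stage $s$ and each row $\sigma\in\{\pm1\}^m$ of a fixed Hadamard matrix, define
\begin{equation}\label{eq:source}
\m a_{s,\sigma}=\frac1{\sqrt m}\sum_{k=0}^{m-1}\sigma_k\Lambda^{u_k(s)/2}\,\m f_{k,u_k(s)},\qquad
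x_{s,\sigma}=\zeta\,\m a_{s,\sigma}^\top\mathbf g+\frac1q\,z_{s,\sigma}.
\end{equation}
Here $\mathbf g$ and the $z_{s,\sigma}$ are independent standard Gaussians, and $\zeta\ge2$ is fixed below. The source has length $N=mT$ and a positive definite covariance. The constraint on $x_{s,\sigma}$ equals its variance before stage $s$, and equals $\eta=1+3/q$ from stage $s$ on.

Put $y_0=y_1=1/q$ and $y_i=B(i-1)/q$ for $2\le i<q$. Let $\m F_t$ be the diagonal matrix whose entry at $\m f_{k,u_k(t)-i}$ is $y_i\Lambda^{-(u_k(t)-i)}$, for $0\le i<q$. Choose $\zeta$ so that $\m F_t\preceq\zeta^2\m I$ at every stage. The following lemma bounds the rate of a code designed for one stage alone.

\begin{lemma}\label{lem:alone}
At every stage, $2\RDF(\ev(t))\le-\log\det(\m F_t/\zeta^2)$.
\end{lemma}
\begin{IEEEproof}
Let $s\le t$ and $i_k=u_k(t)-u_k(s)$, so that $|i_k-(t-s)\rho^{-k}|<1$. Scale $k$ contributes $y_{i_k}/m$ to $\m a_{s,\sigma}^\top\m F_t\m a_{s,\sigma}$ if $i_k<q$. If $i_k\ge q$, it contributes at most $\max_iy_i/(m\Lambda)\le1/\Lambda$.

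The scales with $i_k\le1$ thus contribute at most $1/q$ in total, and so do those with $i_k\ge q$. For the other scales, $i_k-1<(t-s)\rho^{-k}<q$. Their total contribution is at most
\[
\frac Bm\sum_{k:\ t-s<q\rho^k}\frac{t-s}{q\rho^k}\le\frac{B}{m(1-1/\rho)}=1 .
\]
Use the factorization of $\m K$ given by Eq.~\eqref{eq:source}. Since $1+2/q+1/q^2\le\eta$, the matrix $(\m F_t/\zeta^2)\oplus\m I_N\preceq\m I$ meets $\ev(t)$. Lemma~\ref{lem:region} completes the proof.
\end{IEEEproof}

\subsection{Characterization of the Worst-Case Loss}

\begin{theorem}\label{thm:lower}
The source in Eq.~\eqref{eq:source}, with the constraints above, has $T\le N\le m+m^2q(q+1)\rho^m$ and $r\le mq$. Its refinement loss satisfies
\begin{equation}\label{eq:lower}
\Gamma\ge\frac B\eu\,(\eu^3Bq)^{-2/q}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The bound on $N$ follows from $T\le1+mH$. The matrix $\m K-\m E(T)$ is a matrix of rank at most $mq$ minus $(\eta-q^{-2})\m I$, so $r\le n_+(\m K-\m E(T))\le mq$.

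Suppose that a factor $g\ge1$ is achievable, and take the chain $\m D_t$ from Lemma~\ref{lem:region}. Let $\m X_t$ be $\zeta^2$ times its block on the latent space. These blocks are nonincreasing. Since $\m D_t\preceq\m I$, Fischer's inequality and Lemma~\ref{lem:alone} give $\det\m X_t\ge\det\m F_t$. The triangle inequality for the norm defined by $\m D_s$ gives
\[
\m a_{s,\sigma}^\top\m X_s\m a_{s,\sigma}\le\big(\sqrt{g\eta}+1/q\big)^2\le g\eta(1+1/q)^2=:g' .
\]
Put $\xi_k(s)=\Lambda^{u_k(s)}\,\m f_{k,u_k(s)}^\top\m X_s\m f_{k,u_k(s)}$. Averaging over the rows $\sigma$ cancels the off-diagonal terms, so
\begin{equation}\label{eq:share}
\frac1m\sum_k\xi_k(s)\le g'\qquad(0\le s<H).
\end{equation}

Let $t\ge H_0$ and $0\le i<q$. Then $t-i\rho^k\ge0$, $u_k(t-i\rho^k)=u_k(t)-i$ and $\m X_t\preceq\m X_{t-i\rho^k}$. Let $\bar y$ be the geometric mean of $y_0,\dots,y_{q-1}$. Hadamard's inequality gives
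\[
\bar y^{\,mq}=\det\m F_t\prod_{k,i}\Lambda^{u_k(t)-i}\le\det\m X_t\prod_{k,i}\Lambda^{u_k(t)-i}\le\prod_{k,i}\xi_k(t-i\rho^k).
\]
Hence $\bar y\le\frac1{mq}\sum_{k,i}\xi_k(t-i\rho^k)$. Average this over $t\in[H_0,H)$, and bound each shifted integral by the integral over $[0,H)$. By Eq.~\eqref{eq:share},
\[
\bar y\le\frac{H}{H-H_0}\,g'=g(1+3/q)(1+1/q)^3\le g\,\eu^{6/q}.
\]
On the other hand, $\bar y^{\,q}=B^{q-2}(q-2)!/q^q\ge(B/\eu)^q(Bq)^{-2}$. This proves Eq.~\eqref{eq:lower}.
\end{IEEEproof}

The loss in Theorem~\ref{thm:lower} has a simple cause. When a constraint appears, an embedded code must divide the permitted error among $m$ scales. Later constraints make the errors on the fast scales negligible. A code designed for a later stage alone can give their share to the slower scales, but the embedded code has already described those scales accurately and cannot recover the rate.

\begin{theorem}\label{thm:main}
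(a) Let $\Gamma^\star(\kappa_0,T_0)$ be the supremum of $\Gamma$ over all vector Gaussian sources and nonincreasing constraints with $\kappa\le\kappa_0$ and $T\le T_0$. One of the two bounds may be infinite. As $\min\{\kappa_0,T_0\}\to\infty$,
\begin{equation}
\Gamma^\star(\kappa_0,T_0)=\Big(\frac1\eu+o(1)\Big)\log\min\{\kappa_0,T_0\}.
\end{equation}
The same holds if the restriction $\kappa\le\kappa_0$ is replaced by $N\le\kappa_0$.

(b) For $r_0\ge2$, the supremum of $\Gamma$ subject only to $r\le r_0$ lies between $c_1r_0/\log r_0$ and $c_2r_0$, where $c_1,c_2>0$ are absolute constants.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:upper} and $\kappa\le N$.

For the lower bound in (a), let $L=\log\min\{\kappa_0,T_0\}$ be large. Take a power of two $m\in[L^2,2L^2)$, $q=\lceil L\rceil$ and $\rho^m=\eu^L/L^7$. Then $\kappa,T\le N=O(L^6\rho^m)$, so $N\le\eu^L$ for large $L$. Since $\log\rho\to0$, we have $B=(1-o(1))m\log\rho=(1-o(1))L$. The last factor in Eq.~\eqref{eq:lower} tends to $1$.

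For (b), take $\rho=2$ and $q=\lceil\log m\rceil+3$, with $m$ the largest power of two such that $mq\le r_0$. Then $B=m/2$ is of order $r_0/\log r_0$, and the last factor in Eq.~\eqref{eq:lower} is bounded away from zero. Small values of $r_0$ are covered by $\Gamma\ge1$.
\end{IEEEproof}

In decibels, the worst-case loss in Theorem~\ref{thm:main}(a) is
\[
10\log_{10}\log\min\{\kappa_0,T_0\}-10\log_{10}\eu+o(1),
\]
so the achievability and converse bounds differ by a vanishing number of decibels.

\section{Conclusion}
We have determined the asymptotic worst-case price of successive refinement for vector Gaussian sources under individual distortion criteria, including its leading constant. There is no loss when the SDC holds at the first stage. When it fails, the distortion factor can be arbitrarily large, but it grows at most logarithmically in the number of negative eigenvalues, however many stages there are. Our codes use advance knowledge of all the constraints. The second-order term in Theorem~\ref{thm:main}(a) and the logarithmic gap in Theorem~\ref{thm:main}(b) remain open.

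\end{document}
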